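# Exact maximum st-flow with limited memory in a directed planar graph with polynomially bounded capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum st-flow in directed planar graphs whose capacities are integers bounded by a polynomial in n. Fix δ > 0. If the graph comes with a straight-line drawing, an exact maximum flow can be found in O(n log n) expected time with O(n^{7/8+δ}) words of working space. It can also be found, with high probability, in O(1) rounds of massively parallel computation on machines of that size. Without a drawing, it can be found in O(sort(n)) block transfers, provided the memory size M and block size B satisfy M ≥ B^{6+δ} log^C n for a constant C. All three bounds come from one algorithm, which makes a small number of passes over the pieces of the graph.

## 1 Introduction

Planar flow algorithms rest on duality. Hassin [17] showed that when s and t share a face, a maximum flow can be read off from shortest-path distances in the dual. For arbitrary s and t in an undirected planar graph, Reif [24] found a minimum cut by divide and conquer, and Italiano et al. [19] later obtained both the cut and the flow in O(n log log n) time.

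The directed case took longer. Following work of Miller and Naor [23] and of Weihe [25], Borradaile and Klein [4] achieved O(n log n) time by always augmenting along the leftmost residual path. Erickson [10] recast their algorithm as a parametric shortest-path computation in the dual. For polynomially bounded integer capacities, general graphs now admit almost-linear [8] and randomized near-linear [26] algorithms.

These algorithms keep a residual capacity for every arc. The algorithm of [4], for instance, performs up to a linear number of pivots on a dynamic tree spanning the graph. It needs linear working space, and its memory accesses have no evident locality.

### 1.1 Planar algorithms with limited memory

More is known about other planar problems.

- Shortest paths can be found in n^{1/2+δ} space and polynomial time [2, 5]. These running times are far from linear.
- In external memory, planar separators and shortest paths cost no more than sorting [1, 22].
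- Holm and Tětek [18] used a straight-line drawing to obtain constant-round massively parallel algorithms. Chang and Zheng [7] reduced the machine size to n^δ. Using the emulators of Chang, Krauthgamer and Tan [6], they obtained a (1+ε)-approximation for undirected maximum flow.

We know of no earlier exact algorithm for directed planar flow that runs in near-linear time and n^{1−Ω(1)} space, in the sorting bound, or in a constant number of rounds on machines of size n^{1−Ω(1)}.

### 1.2 The new result

In the following theorems, G is a connected simple directed planar graph with n nodes, given with its embedding. **Capacities are integers of size n^{O(1)}.** A word has Θ(log n) bits, and δ is any constant in (0, 1/8). We call G *drawn* if we are also given a straight-line drawing of the embedding with O(log n)-bit coordinates.

**Theorem 1.1.** *If G is drawn and stored in read-only memory, a Las Vegas algorithm writes a maximum st-flow to an output stream in O(n log n) expected time, using O(n^{7/8+δ}) words of working space.*

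**Theorem 1.2.** *There is a constant C with the following property. In external memory with M ≥ B^{6+δ} log^C n, a deterministic algorithm finds a maximum st-flow using O(sort(n)) block transfers. Apart from one call to the separator algorithm of [22], it takes O(n log n) time.*

**Theorem 1.3.** *If G is drawn, a maximum st-flow can be found with high probability in O(1) rounds, using O(n^{1/8−δ}) machines with O(n^{7/8+δ}) words each.*

We keep the time bound of [4] and reduce its memory requirements. We do not lower the running time, and unlike [4] we do not handle arbitrary real capacities.

The graph is first cut into pieces that fit in memory. In outline, the algorithm is then:

> repeatedly replace each piece by a small description of its residual capacities, accurate to a factor 1−ε, and send as much flow as the descriptions allow.

The size of a description is only linear in 1/ε. We can therefore make ε polynomially small in the size of a piece, and a single pass gains many bits of accuracy.

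The main obstacle is a piece that separates s from t. Its dual shortest paths wind around it more and more often as the flow value changes. We show that two fixed walks for each pair of boundary faces suffice for all flow values. These walks are chosen with respect to the average of the two extreme flows through the piece.

Several ingredients are borrowed:

- the dual formulation, from [10, 17, 23];
- the Monge property of boundary distances, from Fakcharoenphol and Rao [11], which Karczmarz [20] combined with scaling for planar flow;
- refinement of an approximate solution in the residual graph, which is classical [13];
- replacement of pieces by sparse approximations, as in [6, 7];
- Baker's layering [3], in Section 4.1;
- separators obtained from a drawing, following Holm and Tětek [18], in Section 5.1.

Section 2 gives the algorithm. Section 3 analyzes it, assuming Theorem 3.1. Section 4 supplies the topological proofs, and Section 5 derives Theorems 1.1–1.3. Notation and cited tools are collected in Section 6.

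## 2 Algorithm

In Sections 2–4, G is a connected plane graph with n edges and maximum degree 3. Each dart d has an integer capacity c(d) in [0, U]. The notation Õ hides powers of log(nU).

We are given an edge set X₀ that contains every edge at s or t. The components of G − X₀ are the *pieces*, and each has at most r nodes. A *pass* presents the pieces one at a time, each with its incident edges of X₀. A piece is processed in *local* memory. Only a *central* memory persists from one piece to the next.

**Theorem 2.1.** *Let h ≥ 2 be an integer, let 0 < ε ≤ 1/2, and put N = n/h + |X₀|h². An integral maximum st-flow can be computed deterministically in O(1 + log(nU)/log(1/ε)) passes. In each pass, a piece with m nodes takes O(m log r) local time and space. All other work takes Õ(N/ε) time and central space. The flow is output during the last pass.*

### 2.1 Parts and constraints

We enlarge X₀ to a set X of *links*. The components of G − X are the *parts*. A *hole* of a part P is a face of P in which some link is attached to P. Both {s} and {t} are parts. Any other part is called a *disc* if it has one hole and a *tube* if it has two.

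**Lemma 2.2 (Splitting).** *Spending O(m log r) time on each piece with m nodes, we can choose X so that:*

1. *|X| = O(n/h + |X₀|h);*
2. *every part other than {s} and {t} is a disc or a tube;*
3. *the sum over all tubes of the squared number of link ends is O(|X₀|h²).*

The proof is in Section 4.1.

Form P⁺ from a part P by placing a new node, a *pole*, in each hole. Each link end in that hole becomes an edge to the pole, with the capacities of the link. Let D(P) be the dual of P⁺.

The faces of P⁺ at the poles are the *corners* of P. A pole is not a cut node of P⁺, so its corners are distinct and lie in cyclic order on one face of D(P). Each corner corresponds to a face of G that is incident to a link. We call such faces of G *boundary faces*.

Fix a simple s-to-t path that visits each part at most once, and let γ be the unit flow along it. Every st-flow of value λ has the form λγ + ∂p for a face potential p. Our unknowns are λ and the values of p on the boundary faces. A dual walk W from boundary face u to boundary face v gives the *constraint*

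$$p(v)-p(u)+\lambda\,\gamma(W)\le c(W). \tag{1}$$

Every feasible flow satisfies (1). We call γ(W) the *weight* of the constraint. Its *slack* is the right side minus the left side.

**Listed walks.** Let P be a tube with poles a and b. A *flow in P* is an ab-flow in P⁺, possibly of negative value. Let f⁺ and f⁻ be integral feasible flows in P of largest and smallest value, and write these values as Λ⁺ and −Λ⁻. Put

$$f^\circ=\tfrac12(f^++f^-),\qquad c^\circ=c-f^\circ\ge 0,\qquad \Lambda=\tfrac12(\Lambda^++\Lambda^-).$$

Let R be the unit flow along a simple a-to-b path in P⁺. The *winding* of a walk W in D(P) is R(W).

For each ordered pair (u,v) of corners and each parity, we *list* one u-to-v walk that is c°-shortest among those whose winding has that parity. Ties are broken in favor of fewer darts. The better of the two listed u-to-v walks is then a simple path, and it is c°-shortest among all u-to-v walks.

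A pair (λ,p) is *admissible* if it satisfies:

- **(C1)** the constraint of each dart of each link;
- **(C2)** for each disc P and each ordered pair of its corners, the constraint of a c-shortest walk between them in D(P);
- **(C3)** for each tube P, the constraints of its listed walks, together with −Λ⁻ ≤ λ·val_P(γ) ≤ Λ⁺, where val_P(γ) is the value of γ as a flow in P.

We regard the last two inequalities as constraints of the form (1) with u = v. All weights and right sides are integers. A listed walk has at most 4n+2 darts, so every weight has absolute value at most 4n+2.

**Lemma 2.3.** *The constraints (C3) of a tube P with k corners can be computed in O((|P| + k²) log r) time.*

*Proof.* Compute f⁺ and f⁻ by Tool A. Form the double cover of D(P). Its nodes are the pairs (φ,i) with i ∈ Z₂, and each dart d from φ to φ′ lifts to darts from (φ,i) to (φ′, i+R(d)). Since D(P) lies in an annulus, this cover is planar, and the lifted corners lie on two of its faces.

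Give each lift of d the positive integer length 2K²c°(d) + K + R(d), where K is four times the number of nodes of the cover. A shortest path then minimizes c°-length first and the number of darts second. Its length encodes both its c°-length and its winding. Tool B supplies the 2k² distances that we need.

Any flow g in P equals val(g)·R + ∂q for a potential q that is computable in linear time. Hence g(W) is determined by the ends and the winding of W. Applying this to γ and to f° gives γ(W) and c(W) = c°(W) + f°(W). □

### 2.2 The phases

Let η be the largest power of two below 1/(40n²), and let T = ⌈log(nU/η)/log(1/ε)⌉.

**Main algorithm:**

1. In one pass, split the pieces. Record the links and their cyclic order around each hole.
2. From these orders, determine which corners form each boundary face. Choose the links of γ by finding a simple path in the graph obtained by contracting the parts.
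3. In one pass, complete γ inside the parts and record the constraints (C1) and (C3).
4. Set (λ,p) = (0,0), and call PHASE T times.
5. Round (λ,p) to integers, as in Lemma 3.3.
6. In one pass, extend the link values of λγ + ∂p into every part, as in Theorem 3.1.

The splitting is deterministic, so each pass can recompute it.

The constraints (C2) are too numerous to record. Each phase approximates them by a sparse digraph whose arcs have a length and a weight. A *route* is a path between corners whose internal nodes are all auxiliary.

**Lemma 2.4.** *Let P be a disc with k corners. Suppose the slacks σ(u,v) of its constraints are nonnegative multiples of η of size (nU)^{O(1)}. In O(|P| log r) + Õ(k/ε) time we can build a digraph on the corners and some auxiliary nodes, with Õ(k/ε) arcs, such that:*

1. *no cycle consists only of auxiliary nodes, and all lengths are multiples of η;*
2. *there is a u-to-v route for all corners u ≠ v;*
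3. *every u-to-v route has the weight of the (u,v) constraint, and its length lies in [(1−ε)σ(u,v), σ(u,v)].*

*Proof.* The restriction of γ to P⁺ is a circulation, say ∂g. Therefore the (u,v) constraint has weight g(v) − g(u), and

σ(u,v) = dist(u,v) + (p + λg)(u) − (p + λg)(v).

After the preprocessing of Tool B, a slack can be evaluated in O(log r) time.

Number the corners cyclically and halve the sequence recursively. Each ordered pair of distinct corners belongs to exactly one *block*, in which the rows are one half of a recursive interval and the columns are the other half. The blocks have O(k log k) rows and columns in total.

Fix a block. Order its columns so that rows i < i′ and columns j < j′ occur around the hole as i, i′, j′, j. A walk from i to j′ must meet a walk from i′ to j. Exchanging their tails gives the Monge inequality

σ(i,j) + σ(i′,j′) ≤ σ(i,j′) + σ(i′,j).

Let low(j) be the minimum of column j, and let top(j) be the first row attaining it. The inequality makes top nondecreasing, so divide and conquer computes both functions with a near-linear number of evaluations. The matrix A(i,j) = σ(i,j) − low(j) is nonnegative and satisfies the same inequality.

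We claim that each row of A consists of a nonincreasing part followed by a nondecreasing part. Let j < j′.

- If top(j) = i, then A(i,j) = 0 ≤ A(i,j′).
- If top(j) > i, the inequality for rows i and top(j) gives A(i,j) ≤ A(i,j′).
- If top(j′) < i, the inequality for rows top(j′) and i gives A(i,j′) ≤ A(i,j).

So row i is nonincreasing on the prefix of columns with top(j) < i, and nondecreasing on the rest.

Define thresholds θ₀ = 0 and θ_{z+1} = θ_z + η·max(1, ⌊εθ_z/η⌋). Only O(log(nU)/ε) of them are needed. If x is a multiple of η in [θ_z, θ_{z+1}), then (1−ε)x ≤ θ_z ≤ x. For each row i and each z, the columns with A(i,j) in [θ_z, θ_{z+1}) form at most two intervals, which binary search finds.

Build a balanced binary tree of auxiliary nodes over the columns. Its arcs point toward the leaves and have length and weight zero. Join the leaf of column j to corner j by an arc of length low(j) and weight g(j). Cover each interval found above exactly by O(log k) subtrees, and join corner i to their roots by arcs of length θ_z and weight −g(i).

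The i-to-j route has weight g(j) − g(i) and length θ_z + low(j), as required. □

**PHASE:**

1. In one pass, apply Lemma 2.4 to every disc.
2. Form a digraph H from the results by identifying each corner with its boundary face. For each constraint in (C1) and (C3), add a u-to-v arc with the weight of the constraint and with its slack as length.
3. Find the largest multiple μ of η in [0, nU] for which H has no negative cycle under the costs length − μ·weight.
4. Let p′ be the distances under these costs from a new node joined to every node at cost zero.
5. Set λ := λ + μ and p := p + p′.

The values of μ that give no negative cycle form an interval containing 0. Steps 3 and 4 are therefore a binary search using Tool C.

**Invariant 2.5.** *During Step 4 of the main algorithm, (λ,p) is admissible and consists of multiples of η.*

*Proof.* This holds for (0,0), since capacities are nonnegative. In a phase, every constraint between u and v is represented in H by an arc or route of the same weight w and of length at most its slack. Hence p′(v) − p′(u) + μw is at most the slack, and the updated pair still satisfies the constraint. All costs in H are multiples of η, so the distances are too. □

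## 3 Analysis

Let λ* be the maximum flow value. The following theorem is proved in Section 4.

**Theorem 3.1 (Extension).** *If (λ,p) is admissible, some feasible st-flow of value λ agrees with λγ + ∂p on the links. If λ and p are integral, an integral such flow can be computed in each part P from its link values in O(|P| log r) time.*

In particular, λ ≤ λ* throughout the algorithm.

**Lemma 3.2.** *After T phases, λ* − λ ≤ 3η.*

*Proof.* Write a maximum flow as λ*γ + ∂p*. Consider a phase that starts with gap Δ = λ* − λ. The pair (λ*,p*) is admissible. So, with y = p* − p, every constraint of weight w satisfies

y(v) − y(u) + Δw ≤ its current slack.

Multiply this by 1−ε. Each arc or route representing the constraint has length at least 1−ε times the slack, and every cycle of H is a concatenation of such arcs and routes. Summing around a cycle shows that H has no negative cycle for the parameter (1−ε)Δ.

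Thus μ ≥ (1−ε)Δ − η, and the new gap is at most εΔ + η. After T phases the gap is at most ε^T·nU + η/(1−ε) ≤ 3η. □

**Lemma 3.3.** *From the final pair (λ,p) we can compute an integral admissible pair whose first component is λ*.*

*Proof.* The value λ* is an integer, so λ* = ⌈λ⌉. The pair (λ*,p) violates each constraint by at most 3η(4n+2), which is less than 1/(n+1).

There are at most n+1 boundary faces. On the circle R/Z, the values of p therefore leave a gap of length at least 1/(n+1). Find this gap by sorting. Add a constant to p so that every fractional part lies in [0, 1 − 1/(n+1)].

A constraint of weight w and right side ℓ now satisfies

⌊p(v)⌋ − ⌊p(u)⌋ + λ*w ≤ p(v) − p(u) + λ*w + 1 − 1/(n+1) < ℓ + 1.

The leftmost expression and ℓ are integers, so (λ*, ⌊p⌋) is admissible. □

*Proof of Theorem 2.1.* Lemma 3.3 and Theorem 3.1 show that the output is a maximum flow. The algorithm makes T + 3 passes.

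Each constraint from u to v has a companion from v to u, and 0 ≤ λ ≤ nU. Hence all slacks are (nU)^{O(1)}, as Lemma 2.4 requires, and all numbers have O(log(nU)) bits.

By Lemma 2.2, there are O(N) corners and O(N) constraints of types (C1) and (C3). So H has Õ(N/ε) arcs. Each phase calls Tool C O(log(nU)) times, and T = O(log(nU)). Lemmas 2.2–2.4 and Theorem 3.1 bound the remaining work. □

## 4 Discs and tubes

### 4.1 Splitting a piece

*Proof of Lemma 2.2.* Let Q be a piece with e edges and with m₀ holes with respect to X₀. If m₀ = 1, we leave Q alone. Otherwise we add O(e/h + m₀h) links, so that the tubes in Q contribute O(m₀h²) to the sum in the lemma. This suffices, because the pieces have at most 2|X₀| holes in total.

Let D be the dual of Q. The holes are nodes of D. Every face of D has at most three sides, so any two nodes on a face are equal or adjacent. Compute breadth-first levels in D from one hole. Choose a residue α modulo h such that at most e/h edges have both ends in a single level congruent to α.

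**Blobs.** For each level i ≡ α, consider the subgraph induced by the levels greater than i. Its components that contain a hole are called *blobs*.

The *rim* of a blob Z consists of the nodes and edges of D − Z that lie on faces incident to Z. Its nodes are adjacent to Z, so they lie in level i. The graph D − Z is connected, and the rim is the boundary of its face containing Z. Hence **each rim is connected**. An edge belongs to at most two rims, so the rims have at most 2e/h edges, counted with multiplicity.

Let V(Z) be the set of nodes of Q whose dual faces are incident to Z. These sets are disjoint for blobs of the same level. Every edge of Q leaving V(Z) is dual to an edge of the rim of Z.

Add D itself as a root blob, whose rim is the starting hole. Under inclusion, the blobs form a tree with at most m₀ leaves.

**Chains.** Call a non-root blob *plain* if it has exactly one child and that child contains all of its holes. There are O(m₀) non-plain blobs. They have O(m₀) children in total, and the plain blobs form O(m₀) maximal chains.

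Call a plain blob *thin* if its rim has at most h edges and contains no hole. If a rim contains a hole, the parent blob is not plain. Hence O(m₀ + e/h²) plain blobs fail to be thin.

On each chain with at least two thin blobs, discard all blobs strictly between the first and last thin ones. Call the first one *open*. Its child is now the last one.

**The new links.** Let K be the subgraph of D consisting of:

- the holes;
- the rims of the surviving blobs;
- for each surviving blob Z that is not open, the breadth-first paths leading to the rim of Z from one node of each child's rim, and from each hole of Z that lies in no child.

Each path has at most h edges, and there are O(m₀ + e/h²) paths. Thus K has O(e/h + m₀h) edges. Their duals are the new links.

**The parts.** The *cell* of a surviving blob Z is V(Z) minus the sets V(Z′) of its children. Each part lies within one cell.

Consider a node in the cell of Z. All nodes on its dual face lie on the rim of Z, or lie in Z but in no child. The only nodes of K of the second kind are on the rims of the children and on the paths added for Z.

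Every link end at a part P lies in a face of P that contains one of these nodes of K. Moreover, K crosses no edge of P, so a connected subgraph of K lies in a single face of P.

If Z is not open, the paths join all the relevant rims and holes into one connected subgraph. Each part in the cell then has one hole.

If Z is open, the relevant nodes lie on two connected rims, so each part in the cell has at most two holes. No original hole is incident to this cell, and each new link incident to it is dual to an edge of one of the two rims. The cell therefore has at most 4h link ends. Since there are O(m₀) open blobs, the tubes contribute O(m₀h²).

The blobs are found by union–find, processing the levels from the deepest upward. Everything else takes linear time. □

### 4.2 Cuts in a tube

For a node set S of a part P, let Γ(S) be the set of darts of P that leave S.

**Lemma 4.1.** *Let f be a flow in a tube P, not necessarily feasible. Suppose its value lies in [−Λ⁻, Λ⁺] and f(W) ≤ c(W) for every listed walk W. Then f(Γ(S)) ≤ c(Γ(S)) for every node set S of P.*

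We first set up the proof. Let g = f − f°, and let ν be its value. The hypotheses say that |ν| ≤ Λ and that g(W) ≤ c°(W) for every listed walk. We must show that g(Γ(S)) ≤ c°(Γ(S)).

The flows f⁺ − f° and f⁻ − f° have values Λ and −Λ, and both are feasible for c°. Consequently,

$$c^\circ(W)\ge |w|\,\Lambda\quad\text{for every closed walk } W \text{ of winding } w. \tag{2}$$

Removing small discs around the two poles leaves an annulus. Lift D(P) to the universal cover of this annulus, an infinite strip. The lifted corners of a lie along one side of the strip, and those of b lie along the other.

Give the lifted corners on each side increasing real coordinates, so that one turn around the annulus adds 1. We name lifted corners by their coordinates. There is a potential q on the lifted graph such that

g(W) = q(end of W) − q(start of W) and q(x+1) = q(x) + ν.

A simple path in D(P) between corners of one pole lifts to a path whose ends differ by less than 1. Otherwise the lift would meet its own translate.

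**Property 4.2.** *Let x and y be lifted corners on the same side, with |y − x| ≤ 1. Let W be a walk from x to y + w, where w is an integer other than ±1. Then q(y) − q(x) ≤ c°(W).*

*Proof.* There are two cases.

*Case 1: |w| ≥ 2.* Project W to D(P), and erase closed subwalks until a simple path remains. The lift of any simple path from x to a copy of y ends at y − 1, y or y + 1. So the erased walks have nonzero total winding, and by (2) their total length is at least Λ.

The listed simple path W′ between these two corners therefore has c°(W′) ≤ c°(W) − Λ. Its lift from x ends at y + w′ with |w′| ≤ 1. Hence

q(y) − q(x) = g(W′) − w′ν ≤ c°(W′) + Λ ≤ c°(W).

*Case 2: w = 0.* Take the listed walk with the same ends in D(P) and the same parity as W. It is no longer than W, and its lift from x ends at y + w′ with w′ even. If w′ = 0, its own constraint is the claim. Otherwise apply Case 1 to it. □

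**Property 4.3.** *Let x and x′ lie on one side, and y and y′ on the other, with x ≤ x′ ≤ x+1 and y ≤ y′ ≤ y+1. If W runs from x to y and W′ runs from y′ to x′, then g(W) + g(W′) ≤ c°(W) + c°(W′).*

*Proof.* For each of W and W′, take the listed walk with the same ends in D(P) and the same parity, and lift it from the same start. If both lifts have the original ends, their constraints prove the claim.

Otherwise one of them has a different end. We may assume that it is the walk Z replacing W, because translating W by +1 exchanges the roles of the two walks in the hypothesis. Thus Z runs from x to y + w, where |w| ≥ 2 and c°(Z) ≤ c°(W).

*Case 1: w ≥ 2.* Since x ≤ x′ and y′ < y + w, the walks Z and W′ meet. Exchanging their tails gives a walk from x to x′ and a walk from y′ to y + w. Apply Property 4.2 to both:

[q(x′) − q(x)] + [q(y) − q(y′)] ≤ c°(Z) + c°(W′).

*Case 2: w ≤ −2.* Translate W′ by −1. Since x′ − 1 ≤ x and y + w < y′ − 1, the translate meets Z. Exchanging tails gives a walk from x to x′ − 1 and a walk from y′ − 1 to y + w. Property 4.2 gives

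[q(x′−1) − q(x)] + [q(y) − q(y′−1)] ≤ c°(Z) + c°(W′).

In both cases the left side equals g(W) + g(W′). □

*Proof of Lemma 4.1.* In the annulus, take a thin neighborhood of S, of the edges of P inside S, and of the link ends at S. Its frontier consists of disjoint simple curves. Together they cross each edge of Γ(S) once and cross no other edge.

Orient the curves so that they cross the darts of Γ(S) from left to right. They then trace walks in D(P) that partition Γ(S). There are three kinds of curve.

1. A closed curve of winding w traces a walk W with g(W) = wν ≤ |w|Λ. By (2), this is at most c°(W).
2. A curve with both ends at one pole is simple, so its lifted end corners differ by at most 1. Property 4.2 with w = 0 gives g(W) ≤ c°(W).
3. The remaining curves cross the annulus. Equally many cross in each direction, since a closed curve around the annulus enters and leaves the neighborhood equally often. Pair each of them with one of the opposite direction. The two curves of a pair are disjoint, so some lift of the second lies between a lift of the first and its translate by +1. Property 4.3 applies to these lifts.

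Adding the inequalities proves the lemma. □

### 4.3 Extending the flow

*Proof of Theorem 3.1.* Extend p arbitrarily to all faces of G, and let f = λγ + ∂p. This is an st-flow of value λ. By (C1), it is feasible on the links.

Let P be a disc or a tube. We claim that f(Γ(S)) ≤ c(Γ(S)) for every node set S of P. For a tube, this is Lemma 4.1. For a disc, decompose Γ(S) into curves in the same way. A closed curve carries no net flow, and every other curve joins two corners and is covered by (C2).

By conservation, f(Γ(S)) is the net amount that enters S through link ends. Gale's theorem (Tool D) now shows that the link values extend feasibly into P. Doing this in every part proves the first statement. It remains to compute the extensions.

**Discs.** The link values are the consecutive differences of integers q(u) on the corners. Since a feasible extension exists, q(v) ≤ q(u) + dist(u,v) for all corners u and v. One run of Dijkstra's algorithm in D(P) computes

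q̄(φ) = min over corners u of [q(u) + dist(u,φ)].

This potential agrees with q on the corners, and ∂q̄ is the required flow.

**Tubes.** The link values determine the value v of the flow in P. Find an integral feasible flow f₀ of value v in P by Tool A, after attaching a new source to the appropriate pole by an edge of capacity |v|. Measure distances by the nonnegative lengths c − f₀.

The link values of f − f₀ are the consecutive differences of integers q on the corners of each pole. Because a feasible extension exists, there is a constant β such that adding β to q on the corners of b makes q satisfy all the distance inequalities between corners.

The largest constant allowed by the a-to-b inequalities is the integer

β* = min [q(u) + dist(u,u′) − q(u′)],

taken over corners u of a and u′ of b. Dijkstra's algorithm computes it. We have β* ≥ β, and increasing the constant only relaxes the b-to-a inequalities. So β* is also a valid choice. Compute q̄ as for a disc, and return f₀ + ∂q̄. □

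## 5 Realizing the passes

We first reduce the maximum degree to 3. Replace each node of degree at least 4 by a cycle with one node for each outgoing dart. Give the new edges capacity nU in both directions. If the node was s or t, let one node of the cycle take its place. The graph still has O(n) edges, and a maximum flow in it restricts to a maximum flow in the input. This remains true if one edge of each cycle is omitted.

In a drawn graph, place the node for the dart from v to u at v + ξ(u − v), where ξ is infinitesimal. Omit the cycle edge, if there is one, that spans an angle of at least π. The result is a straight-line drawing.

This drawing need not be stored. Its incidences can be computed from the input in constant time, and its geometric tests are signs of constant-degree polynomials in ξ. By the usual symbolic shear, we may assume that all nodes have distinct x-coordinates.

### 5.1 Small working space

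*Proof of Theorem 1.1.* Sample ⌈n^{7/8}⌉ edges and build their trapezoidal decomposition (Tool E). With high probability, the interior of every trapezoid meets O(n^{1/8} log n) edges. Since degrees are bounded, only O(1) further edges meet its closure.

Call two trapezoids adjacent if they share a boundary segment. The adjacency graph is planar. By Tool F, we can mark O(n^{1/2}) trapezoids so that the unmarked ones fall into connected *groups* of at most n^{3/4} trapezoids each.

Let X₀ consist of the edges at s or t and the edges that meet the closure of a marked trapezoid. Then |X₀| = O(n^{5/8} log n).

Consider a piece with at least one edge. The trapezoids whose closures meet it are unmarked, and they are connected in the adjacency graph. They therefore belong to one group. Hence every piece has at most r = O(n^{7/8} log n) nodes.

To compute X₀, locate one end of each unsampled edge and follow the edge through the decomposition. The O(1) further edges that touch a trapezoid are read from its description. Keep a counter for each trapezoid, and start again with a new sample as soon as a counter exceeds its bound. An attempt takes O(n log n) time and O(n^{7/8}) space, and the expected number of attempts is O(1).

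To make a pass, go through the ends of the edges in X₀. From each end not yet visited, explore its piece by breadth-first search, and record which ends of X₀ were reached. Since G is connected, this presents every piece exactly once. With balanced search trees, the pass takes O(n log n) time and O(r + |X₀|) space.

Apply Theorem 2.1 with h = ⌈n^{1/8}⌉ and ε = Θ(n^{−δ/2}). Then N = O(n^{7/8} log n). There are O(1/δ) passes, each taking O(n log n) time. The local space is O(r log r). The central time and space are Õ(N/ε) = O(n^{7/8+δ}). □

### 5.2 External memory

*Proof of Theorem 1.2.* If M exceeds a suitable constant times n, run Tool A in memory. Otherwise let r = ⌊M/(C₀ log² M)⌋, where C₀ is a large constant. Then Tool G applies, and O(r log r) words fit in memory.

Let X₀ consist of the edges incident to s, to t, or to a separator node. Then |X₀| = O(1 + n/√r). Sort the nodes, together with their incident edges, so that each subgraph of the partition is stored contiguously. A pass loads these subgraphs one at a time and finds their pieces in memory. It costs O(n/B) transfers.

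Apply Theorem 2.1 with h = Θ(r^{1/6}) and ε = Θ(r^{−δ′}), where δ′ = 1/6 − 1/(6+δ). Then N = O(n/r^{1/6}).

Keep the central memory on disk, and charge one transfer for every central step. For an absolute constant C′, this costs

O(n · r^{−1/(6+δ)} · log^{C′} n).

That is O(n/B) when M ≥ B^{6+δ} log^C n and C is large enough.

There are O(log n/log M) passes, so the total is O((n/B) log_M n) = O(sort(n)) transfers. The degree reduction and the final reordering of the output take a constant number of sorts. Each pass takes O(n log M) time, which gives O(n log n) in all. □

### 5.3 A constant number of rounds

*Proof of Theorem 1.3.* Use the parameters of Section 5.1. On machines of this size, sorting takes O(1) rounds [15], so the degree reduction does too.

One machine acts as the center. It receives the sample and computes the trapezoids, the marks and the groups. It broadcasts these O(n^{7/8}) words along a tree of fan-out Θ(n^δ). Each machine then labels each of its edges either as a member of X₀ or with its group.

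With high probability, each group has O(n^{7/8} log n) edges. A constant number of sorts therefore places each piece, with its incident edges of X₀, on a single machine.

A pass now takes O(1) rounds. The center sends each machine λ and the data on the links and corners of its parts. The machine processes its pieces one at a time and returns their constraints or the digraphs of Lemma 2.4. These messages have total size Õ(N/ε) = O(n^{7/8+δ}). There are O(1/δ) passes. □

## 6 Notation and terminology

### 6.1 Darts, duals and flows

Each edge has two oppositely directed *darts*, d and rev(d). A dart that is not an input arc has capacity zero. Each dart of a plane graph is also a dart of the dual, directed from the face on its left to the face on its right. For a function F on darts and a walk or dart set W, we write F(W) for the sum of F over W, with multiplicity.

An *st-flow* is a function f on darts with f(rev(d)) = −f(d) whose net outflow is zero at every node other than s and t. Its *value* is its net outflow at s. It is *feasible* if f(d) ≤ c(d) for every dart d. A *circulation* has zero net outflow at every node.

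For a function p on faces, define

∂p(d) = p(face to the right of d) − p(face to the left of d).

In a connected plane graph, the circulations are exactly the functions ∂p [17, 23].

### 6.2 Models

An embedded graph is given as an array of darts. Each dart records its capacity, its reverse, and the next dart around its tail.

In external memory, one transfer moves B consecutive words between the disk and a memory of M words. We write sort(n) = (n/B)⌈log_{M/B}(n/B)⌉.

In one round of massively parallel computation, each machine computes on its own data. It then sends and receives at most as many words as it can store.

### 6.3 Cited tools

**Tool A** (Borradaile and Klein [4]). A maximum st-flow in a directed planar graph of size m can be found in O(m log m) time and O(m) space. It is integral if the capacities are.

**Tool B** (Klein [21]). Let a plane digraph of size m have nonnegative lengths, and fix a face. After preprocessing in O(m log m) time and space, the distance from any node of that face to any node can be reported in O(log m) time.

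**Tool C** (Haeupler, Jiang and Saranurak [16]). For a digraph of size m with integer costs in [−W,W], a deterministic algorithm computes single-source distances or reports a negative cycle in O(m log⁸ m · log(mW)) time.

**Tool D** (Gale [14]). Node supplies that sum to zero can be routed feasibly if and only if, for every node set, its total supply is at most the capacity of the darts leaving it.

**Tool E** (Clarkson and Shor [9]). Take a random sample of k out of n noncrossing segments. With high probability, the interior of every trapezoid in the sample's vertical decomposition meets O((n/k) log n) segments. The decomposition has O(k) trapezoids. It can be built, together with a structure for O(log k)-time point location, in O(k log k) time and O(k) space.

**Tool F** (Frederickson [12]). Given a planar graph with m nodes and a parameter r, one can find in O(m log m) time and O(m) space a set of O(m/√r) nodes whose removal leaves components with at most r nodes.

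**Tool G** (Maheshwari and Zeh [22]). Suppose M ≥ 56 r log² B. In O(sort(n)) transfers, one can compute a set of O(n/√r) nodes that separates a planar graph into O(n/r) subgraphs with at most r nodes each.
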